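# Finite Tests without Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample tests of a preference class usually get their power from learning the decision maker's behavior, which calls for a smoothness bound and a sample exponential in the number of goods. This paper shows that neither is needed when the analyst designs pairwise comparisons and errors are measured under an atomless product distribution on bundles. We study models in which a convex rule compares bundles through a fixed number of unrestricted additive indices. The analyst merges the goods at random into a few composites, samples a few values of each, and runs a revealed preference test. Every such model has a test that never rejects its members and whose sample size is independent of the number of goods, the consumption space and the distribution. For semialgebraic models, polynomially many comparisons in $1/\epsilon$ estimate the distance from the model to within $\epsilon$, even with noisy answers. For additive separability, a class that is not learnable, the test is a linear program. It follows that finitely many cancellation axioms guarantee an approximately additive representation of a weak order on any finite product, under any product distribution.

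**Keywords:** revealed preference, finite data, separability, composite goods, property testing

**JEL classification:** C12, C14, C91, D11, D81

## 1 Introduction

An analyst who wants to know whether a decision maker (DM) has separable preferences can ask her only finitely many questions. A revealed preference (RP) test settles whether the answers fit the model, but not whether the DM does. Gauthier, Malhotra and Troccoli Moretti (2024) propose to test the DM herself, with probably approximately correct (PAC) guarantees. Their tests get power from learnability: enough data pin down the whole demand function, and the model can then be checked on the estimate. The cost is a known Lipschitz constant and a sample size that is exponential in the number of goods.

This paper shows that learnability can be dropped for a large family of models. In these models a bundle $x=(x_1,\dots,x_n)$ matters only through a vector $\sum_i z_i(x_i)\in\mathbb R^r$, where the functions $z_i$ are arbitrary. Two such vectors are compared by a convex rule, for instance a quasiconcave utility function. Additive separability is the case $r=1$ with the usual order. Other examples are preferences over $r$ unobserved characteristics and the minimum of $r$ additive utilities.

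The data are pairwise comparisons chosen by the analyst. Distance from a model is the probability of a wrong prediction on two bundles drawn from an atomless product distribution. We assume nothing about the DM beyond measurability, and prove three results.

1. If the model is semialgebraic, a number of comparisons polynomial in $1/\epsilon$ estimates the DM's distance from it to within $\epsilon$. This number does not depend on how many goods there are, what they are, or how they are distributed (Theorem 3.1).
2. Every model in the family, semialgebraic or not, has a PAC test whose sample size has the same independence. Here we give no explicit bound (Theorem 3.2).
3. Merging the goods at random into polynomially many composites in $r/\epsilon$ improves the best attainable fit by at most $\epsilon$ on average (Theorem 3.3).

The third result drives the other two, and we now outline its proof. A merged model may treat each composite in an arbitrary way, chosen after the partition is seen. We must replace it by a model that is additive in the original goods and fits about as well. Convexity implies that the merged model barely changes when a few composites are redrawn. Its fit therefore depends only on low-order interactions in the DM's behavior, and a random partition rarely puts two interacting goods in one composite. Convexity also gives a scale at which the rule can be smoothed while the composites have bounded total variability. At that scale, we replace each composite by an additive function that imitates its rare large effects by resampling and its frequent small effects by linear projection.

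The results have limits. They concern designed comparisons, not observed demand. They do not test restrictions on the $z_i$, such as monotonicity or state independence. The exponents delivered by the proofs are very large, so the bounds show what is possible and are not a guide to experimental practice.

Section 2 gives the setup. Section 3 presents the procedure and the main theorems. Section 4 applies them to separability and to choice under uncertainty. Section 5 treats noise and the role of the design. Section 6 concludes. The Appendix proves three lemmas.

### 1.1 Related Literature

Gauthier et al. (2024) build on Beigman and Vohra (2006). The 2026 revision of their paper keeps the Lipschitz assumption and the exponential dependence on the number of goods. Chambers, Echenique and Lambert (2021) recover preferences from pairwise comparisons under regularity conditions. Crawford and Tian (2026) show that, for a fixed number of budgets, the Generalized Axiom of Revealed Preference loses its content as goods are added. Our results give a setting in which the power of an RP test survives any number of goods.

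Debreu (1960) characterizes additive utility under topological assumptions, and Scott (1964) does so on finite sets by an infinite list of cancellation axioms. No finite part of that list suffices (Kraft, Pratt and Seidenberg, 1959; Titiev, 1972). We show that a finite part suffices approximately.

That testing can be easier than learning is the theme of property testing (Goldreich, Goldwasser and Ron, 1998). The closest results concern linear indices. Matulef, O'Donnell, Rubinfeld and Servedio (2010) test halfspaces under the uniform and Gaussian distributions with polynomially many queries in $1/\epsilon$. De, Mossel and Neeman (2021) estimate the distance to functions of a few linear forms with bounded surface area under the Gaussian distribution, with a bound exponential in a power of $1/\epsilon$. Blais and Bommireddi (2017) test valuations of indivisible goods from cardinal data. Our indices are nonparametric, our data are ordinal, and the product distribution may be unknown.

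Several of our tools are borrowed. Random partitions of coordinates come from junta testing (Fischer et al., 2004), and Bao, Helsen and Nguyen (2026) prove a coarse-graining theorem for quantum product states in the spirit of Theorem 3.3. Our stability argument follows Peres (2004), Blais, O'Donnell and Wimmer (2010) and Kane (2014). Replacing one summand at a time is Lindeberg's method, and inequality (7) is a level-one inequality in the sense of Talagrand (1996). Lemma 5 is a sampling theorem of the kind proved by Alon et al. (2003), and its proof uses the conditioning idea of Raghavendra and Tan (2012).

## 2 Setup

There are $n$ goods. Good $i$ takes values in a standard Borel space $X_i$ with an atomless probability measure $\mu_i$. Let $X=\prod_iX_i$ and $\mu=\bigotimes_i\mu_i$. Unless stated otherwise, $x$ and $y$ are independent draws from $\mu$, and all functions are measurable. We write $[k]=\{1,\dots,k\}$ and take $\epsilon,\delta\in(0,1)$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the $L^2$ norm.

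A DM is a function $f:X\times X\to[0,1]$. Asked whether $x$ is at least as good as $y$, she says yes with probability $f(x,y)$, independently across questions. She is *deterministic* if $f$ takes values in $\{0,1\}$. We identify a binary relation with its indicator $g$. Its error, and the DM's distance from a class $\mathcal C$ of relations, are

$$\operatorname{err}(f,g)=\mathbb E|f(x,y)-g(x,y)|,\qquad d(f,\mathcal C)=\inf_{g\in\mathcal C}\operatorname{err}(f,g).$$

Throughout, $h=2f-1$. Then $\operatorname{err}(f,g)=\mathbb Ef-\langle h,g\rangle$, where $\langle h,g\rangle=\mathbb E[hg]$.

**Definition 1 (Convex Index Model).** A *convex rule* is a Borel function $G:\mathbb R^r\times\mathbb R^r\to\{0,1\}$ such that, whenever one argument is fixed, either the set on which $G=1$ or its complement is convex. A *convex index model* is a nonempty set $\mathcal F$ of convex rules with a common $r$. It generates the class $\mathcal C$ of relations

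$$g(x,y)=G\Big(\sum_iz_i(x_i),\ \sum_iz_i(y_i)\Big),\qquad G\in\mathcal F,\quad z_i:X_i\to\mathbb R^r.$$

The model is *semialgebraic* if $\mathcal F=\{G_\vartheta\}$, where $\vartheta$ is a finite-dimensional parameter and $G_\vartheta(u,u')$ is the truth value of a fixed Boolean combination of polynomial inequalities in $(\vartheta,u,u')$.

For example, $\mathbf 1[F(u)\ge F(u')]$ is a convex rule if $F$ is quasiconcave or quasiconvex.

**Definition 2 (PAC Test).** A procedure is an *$(\epsilon,\delta)$-PAC test* of $\mathcal C$ if it never rejects a deterministic DM in $\mathcal C$, and rejects every deterministic DM with $d(f,\mathcal C)\ge\epsilon$ with probability at least $1-\delta$.

### 2.1 Results Used

Besides textbook facts, we use the following four results.

**Sensitivity** (Kane, 2014, Proposition 3). A subset of $\{\pm1\}^L$ is *unate* if its indicator is monotone, in one direction or the other, in each coordinate. Let $U$ be a union of $p\ge2$ unate sets. At a uniform point, the expected number of coordinates whose flip changes membership in $U$ is at most $C\sqrt{L\log p}$.

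**Concentration** (Esseen, 1968). If $\zeta_j$ are independent real random variables with independent copies $\zeta_j'$, then for every $\tau>0$,

$$\mathbb P\Big[\Big|\sum_j\zeta_j\Big|\le\tau\Big]\le C\Big(\sum_j\mathbb E\min\{1,(\zeta_j-\zeta_j')^2/\tau^2\}\Big)^{-1/2}.$$

**Counting** (Pollack and Roy, 1993; Dudley, 1978). Any $M$ polynomials of degree at most $b$ in $p$ real variables have at most $(CbM)^p$ sign patterns, zeros included. Under any probability measure, a family of sets of VC dimension at most $p$ splits into at most $(2/\eta)^{Cp}$ parts within which symmetric differences have measure at most $\eta$.

**Removal** (Austin and Tao, 2010, Theorem 1.5). Fix $p$, and consider $\{0,1\}$-colorings of the $p$-tuples of distinct elements of a finite set. Let $\mathcal P$ be a property of such colorings that is preserved by relabeling and by restriction to subsets. For every $\eta>0$ there are $k_0$ and $\delta_0>0$ with the following property. If a coloring on at least $k_0$ elements differs from every coloring in $\mathcal P$ on more than a fraction $\eta$ of the tuples, then more than a fraction $\delta_0$ of its restrictions to $k_0$-element subsets violate $\mathcal P$.

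## 3 Framework and Testing Procedure

A partition $\pi=(B_1,\dots,B_m)$ of the goods turns each block into a composite good. We write $\mathcal C_\pi\supseteq\mathcal C$ for the class in which the index is $\sum_jz_j(x_{B_j})$, with arbitrary functions $z_j$ of the blocks. Keeping only $k$ values of each composite gives a finite choice problem. Borrowing a term from Savage (1954), we call it a *small world*.

### 3.1 Algorithmic Procedure

The procedure has three parameters, $m$, $k$ and $N$.

1. Assign each good independently and uniformly to one of $m$ blocks. This gives a partition $\pi$.
2. Draw $k$ independent bundles from $\mu$, and let $X_{j,a}$ be block $j$ of bundle $a$. For $s\in[k]^m$, let $x^s=(X_{1,s_1},\dots,X_{m,s_m})$. These bundles form the small world $W$.
3. Draw $N$ independent uniform pairs $(s,t)$. For each, ask whether $x^s$ is at least as good as $x^t$.
4. Let $\mathcal C_W$ be the class that $\mathcal F$ generates on $[k]^m$. Compute $\hat d$, the smallest fraction of the answers that a member of $\mathcal C_W$ gets wrong. Reject if $\hat d>0$.

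Empty blocks are discarded. When $\pi$ is fixed we still write $m$ for the number of blocks, since fewer blocks only improve the bounds concerned. The questions do not depend on earlier answers, and $\mu$ is used only through the $k$ draws. Rejection in Step 4 is the ordinary RP test.

**Theorem 3.1.** *Let $\mathcal F$ be a semialgebraic convex index model. There is a constant $A$, depending only on $\mathcal F$, such that for each $\epsilon$ some $m,k,N\le(2/\epsilon)^A$ satisfy*

$$\mathbb E\,\big|\hat d-d(f,\mathcal C)\big|\le\epsilon$$

*for every $n$, every atomless product distribution $\mu$ and every DM $f$.*

Running the procedure $\lceil\log_2(1/\delta)\rceil$ times at accuracy $\epsilon/2$, and rejecting if any run rejects, is therefore an $(\epsilon,\delta)$-PAC test. Indeed, a member of $\mathcal C$ always has $\hat d=0$. A DM at distance at least $\epsilon$ has $\hat d=0$ with probability at most $1/2$, by Markov's inequality.

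**Theorem 3.2.** *Let $\mathcal F$ be any convex index model. There are $m,k,N$ and a number of repetitions, depending only on $(\mathcal F,\epsilon,\delta)$, for which the repeated procedure is an $(\epsilon,\delta)$-PAC test of $\mathcal C$ for every $n$ and every atomless product distribution $\mu$.*

Both theorems rest on the following result about Step 1.

**Theorem 3.3 (Random Composite Goods).** *There is an absolute constant $A$ with the following property. If $m\ge(2r/\epsilon)^A$, then for every convex index model with $r$ indices, every $n$, every atomless product distribution $\mu$ and every DM $f$,*

$$d(f,\mathcal C)-\epsilon\ \le\ \mathbb E_\pi\, d(f,\mathcal C_\pi)\ \le\ d(f,\mathcal C).$$

### 3.2 Merging Goods

A *seeded additive index* has the form $\sum_iz_i(x_i,\omega_i)$. The random seeds $\omega_i$ are independent of each other and of the bundles, and the two bundles being compared receive independent seeds. The first lemma shows that seeds cannot improve the fit. It applies equally to goods and to blocks.

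**Lemma 1 (Purification).** *Let $c(x,\omega)=(c_i(x_i,\omega_i))_i$, and let $\Gamma$ take values in $\{0,1\}$. Then $\mathbb E[h(x,y)\,\Gamma(c(x,\omega),c(y,\omega'))]$ is at most the supremum of the same expression over unseeded maps $c_i$.*

*Proof.* Approximate $h$ within $\eta$ in $L^1$ by a function $h'$ that depends on $x_i$ and $y_i$ only through their cells in a finite partition of $X_i$. Since $\mu_i$ is atomless, there is a measure-preserving map from $X_i$ to the space of pairs $(x_i,\omega_i)$ that preserves these cells. Composing $c_i$ with it removes the seed and leaves the expression for $h'$ unchanged. The expression for $h$ changes by at most $2\eta$. $\square$

The next three lemmas are proved in the Appendix. For an integer $L\ge2$, let $\lambda(L)=\sqrt{r\log L/L}$.

**Lemma 2 (Stability).** *Let $Z$ be a finite sum of independent random vectors in $\mathbb R^r$. Obtain $\hat Z$ by redrawing each summand independently with probability $1/L$. For every convex Borel set $K$, $\mathbb P[\mathbf 1_K(Z)\ne\mathbf 1_K(\hat Z)]\le C\lambda(L)$.*

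Given a subspace $V\subseteq\mathbb R^r$ with a Euclidean norm $|\cdot|$, set $|v|=\infty$ for $v\notin V$. Call a function on $\mathbb R^r$ *smooth* if it and its first three derivatives along $V$ are bounded, in operator norm, by a fixed absolute constant.

**Lemma 3 (Smoothing).** *Let $g\in\mathcal C_\pi$ have rule $G$. There are a subspace $V$ with a Euclidean norm, an index $z(x)=\sum_jz_j(x_{B_j})$, and a random vector $\xi$ such that $\Psi(u,u')=\mathbb E\,G(u+\xi,u'+\xi')$ is smooth in each argument and*

$$\sum_j\mathbb E\min\{1,|z_j|^2\}\le\Lambda:=(2r/\epsilon)^{C},\qquad \mathbb E\big|g(x,y)-\Psi(z(x),z(y))\big|\le C\epsilon .$$

*Here $\xi'$ is an independent copy of $\xi$.*

For a function $\chi$ of a block $B$, let $P_1\chi=\sum_{i\in B}(\mathbb E[\chi\mid x_i]-\mathbb E\chi)$. This is the orthogonal projection of $\chi$ on the centered additive functions.

**Lemma 4 (Linearization).** *Let $0<\theta\le1/2$, and let $z$ be a function of a block with $\kappa:=\mathbb E\min\{1,|z|^2\}\le\theta^{18}$. There is a seeded additive index $\tilde z$ on that block such that, for every smooth $\psi$, the function $D(x)=\psi(z(x))-\mathbb E_\omega\psi(\tilde z(x,\omega))$ satisfies*

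$$|\mathbb ED|\le C\theta\kappa,\qquad\|P_1D\|\le C\theta\sqrt\kappa,\qquad\|D\|\le C\theta^{-4}\sqrt\kappa.\tag{1}$$

*Proof of Theorem 3.3.* The upper bound holds because $\mathcal C\subseteq\mathcal C_\pi$. We prove the lower bound with $C\epsilon$ in place of $\epsilon$, which suffices.

*1. Properties of the partition.* Choose $L\le(2r/\epsilon)^C$ with $\lambda(L)\le\epsilon$, and let $\rho=1-1/L$. A pair $(x,y)$ has $2n$ coordinates, grouped into $2m$ blocks. Let $T$ be the operator that averages a function over redrawing each coordinate independently with probability $1/L$. Let $T_\pi$ do the same with blocks. Both are self-adjoint.

Put $H=Th$. In the orthogonal Hoeffding decomposition over sets $S$ of coordinates, $H_S=\rho^{|S|}h_S$. Since $s\rho^s\le L$ and $\|h\|\le1$,

$$\sum_S|S|\,\|H_S\|^2\le L,\qquad\sum_S|S|^2\|H_S\|^2\le L^2.\tag{2}$$

Let $I_i$ be the sum of $\|H_S\|^2$ over the sets $S$ containing $x_i$ or $y_i$, so that $\sum_iI_i\le L$. With $b$ ranging over the $2m$ blocks, define

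$$\beta_1=\|T_\pi h-H\|^2,\qquad\beta_2=\sum_b\sum_{|S\cap b|\ge2}\|H_S\|^2,\qquad\beta_3=\sum_j\sum_{\substack{i,i'\in B_j\\ i\ne i'}}I_iI_{i'} .$$

Two goods share a block with probability $1/m$, so $\mathbb E\beta_2$ and $\mathbb E\beta_3$ are at most $L^2/m$.

For $\beta_1$, note that $T_\pi$ multiplies $h_S$ by $\rho$ raised to the number of blocks that $S$ meets. Let $b_s$ be the number of blocks met by $s$ given goods. Adding one good gives

$$\mathbb E\rho^{b_{s+1}}=\rho\,\mathbb E\rho^{b_s}+\frac{\mathbb E[b_s\rho^{b_s}]}{Lm}\le\rho\,\mathbb E\rho^{b_s}+\frac1m .$$

Hence $\mathbb E\rho^{b_s}-\rho^s\le L/m$. The multiplier of $T_\pi$ exceeds that of $T$ by a number in $[0,1]$. Applying the last bound to the $x$-part and the $y$-part of $S$ gives $\mathbb E\beta_1\le2L/m$.

*2. Smoothing.* Fix $\pi$ and $g\in\mathcal C_\pi$. Lemma 2, applied to one argument at a time, gives $\mathbb E|g-T_\pi g|\le C\epsilon$. With the objects of Lemma 3,

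$$\langle h,g\rangle\le\langle T_\pi h,g\rangle+C\epsilon\le\big\langle H,\Psi(z(x),z(y))\big\rangle+\sqrt{\beta_1}+C\epsilon.\tag{3}$$

Let $\kappa_j=\mathbb E\min\{1,|z_j|^2\}$ and $\theta=\epsilon/(\Lambda+L)$. We replace each $z_j$ by a seeded additive index $\tilde z_j$, in one of the $2m$ blocks at a time. We bound the resulting changes in the last inner product of (3).

*3. Blocks with $\kappa_j>\theta^{18}$.* There are at most $\Lambda\theta^{-18}$ such $j$. Let $i^*$ maximize $I_i$ in $B_j$. Define $\tilde z_j$ by keeping $x_{i^*}$ and drawing the other arguments of $z_j$ as a seed. This averages a function bounded by one over those other coordinates. Averaging is self-adjoint, so the inner product changes by at most the $L^2$ distance from $H$ to its own average over them. That distance is at most

$$\Big(\sum_{i\in B_j\setminus\{i^*\}}I_i\Big)^{1/2}\le\beta_3^{1/4},$$

as one sees by expanding the square of the sum and using $I_i^2\le I_iI_{i^*}$.

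*4. The other blocks.* Take $\tilde z_j$ from Lemma 4. When replacing it in block $b$, condition on all other coordinates and seeds. Then $\Psi$ is a smooth function $\psi$ of the summand being replaced, and the change is $\mathbb E[HD]$.

Write $H=H^b_0+H^b_1+H^b_2$, according to whether $|S\cap b|$ is $0$, $1$ or larger. On block $b$, the first part is a constant of absolute value at most one, and the second is centered and additive. By (1), the change is at most

$$C\big(\theta\kappa_j+\theta\sqrt{\kappa_j}\,\|H_1^b\|+\theta^{-4}\sqrt{\kappa_j}\,\|H_2^b\|\big).$$

We have $\sum_b\|H_1^b\|^2\le L$ by (2), and $\sum_b\|H_2^b\|^2=\beta_2$. By Cauchy–Schwarz, these changes add up to at most

$$C\big(\theta\Lambda+\theta\sqrt{\Lambda L}+\theta^{-4}\sqrt{\Lambda\beta_2}\big)\le C\epsilon+C\theta^{-4}\sqrt{\Lambda\beta_2}.$$

*5. Conclusion.* We end with $\langle H,\tilde g\rangle=\langle h,T\tilde g\rangle$, where $\tilde g$ is the average of $G(\tilde z(x,\omega)+\xi,\tilde z(y,\omega')+\xi')$ over everything but $(x,y)$. Include $\xi$ in the seed of good 1. Include in each good's seed the redrawing that $T$ performs on it. Then $T\tilde g$ comes from the rule $G$ and a seeded additive index. Lemma 1 gives $\langle h,T\tilde g\rangle\le\sup_{g'\in\mathcal C}\langle h,g'\rangle$. Since $g$ was arbitrary,

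$$d(f,\mathcal C)-d(f,\mathcal C_\pi)\le C\epsilon+\sqrt{\beta_1}+C\theta^{-4}\sqrt{\Lambda\beta_2}+2\Lambda\theta^{-18}\beta_3^{1/4}.$$

The numbers $L$, $\Lambda$ and $1/\theta$ are at most $(2r/\epsilon)^C$. By Step 1 and Jensen's inequality, the expectation is at most $C\epsilon$ once $A$ is large enough. $\square$

### 3.3 Sampling Bundles

Let $\operatorname{err}_W(f,g)$ be the average of $|f(x^s,x^t)-g(s,t)|$ over all $s,t\in[k]^m$. Let $d_W$ be its minimum over $\mathcal C_W$.

The average of a fixed function $\varphi:X\times X\to[0,1]$ over pairs in $W$ satisfies

$$\mathbb E\Big(k^{-2m}\sum_{s,t}\varphi(x^s,x^t)-\mathbb E\varphi\Big)^2\le 6m/k.\tag{4}$$

To see this, expand the square. A term vanishes if its four indices are distinct in every block, which fails with probability at most $6m/k$.

The next lemma handles relations chosen after $W$ is seen. A *table* is a function $\Gamma:[q]^m\times[q]^m\to\{0,1\}$. Given labels in $[q]$ for the values of each block, $\Gamma\circ c$ denotes the relation that compares bundles by looking up their labels in $\Gamma$.

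**Lemma 5 (Sampling).** *Fix $\pi$, an even $k\ge16$, and a finite set $\mathcal G$ of tables. Let $d^*$ be the infimum of $\operatorname{err}(f,\Gamma\circ c)$ over $\Gamma\in\mathcal G$ and labelings $c_j:X_{B_j}\to[q]$. If $\Gamma\in\mathcal G$ and labels $c_{j,a}\in[q]$ are chosen as any functions of $W$, then*

$$\mathbb E\operatorname{err}_W(f,\Gamma\circ c)\ge d^*-\frac mk-C\Big(\frac{\log|\mathcal G|}k+\frac{m\log q}{\sqrt k}\Big)^{1/2}.$$

*Proof.* Consider the array with entries $(X_{j,a},c_{j,a})$, rows $j$ and columns $a$. Apply an independent uniform permutation to each row. This preserves the error and the law of $(X_{j,a})$. It makes the joint law with $\Gamma$ invariant under permutations within each row. The expected error is then within $m/k$ of the expected error on the pair of bundles given by any two distinct columns.

Let $\mathcal H_t$ consist of $\Gamma$ and the first $2t$ columns. Write $\operatorname{Ent}$ for Shannon entropy, and put

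$$e_j(t)=\operatorname{Ent}(c_{j,k}\mid X_{j,k},\mathcal H_t).$$

This is nonincreasing in $t$ and lies in $[0,\log q]$. With $t_0=\lfloor\sqrt k\rfloor$, some $0\le t<t_0$ therefore has $\sum_j(e_j(t)-e_j(t+1))\le m\log q/t_0$.

Let $(\mathbf X,\mathbf c)$ be columns $2t+1$ and $2t+2$, and let $P$ be the law of $(\mathcal H_t,\mathbf X,\mathbf c)$. Define a second law $Q$ as follows. Draw $\mathcal H_t$ and $\mathbf X$ independently from their marginals. Then draw the $2m$ labels independently, each from its conditional law given its own value and $\mathcal H_t$. By invariance, we may use the same conditional law for both entries of a row. Lemma 1, applied conditionally on $\mathcal H_t$, shows that the expected error under $Q$ is at least $d^*$.

The chain rule for relative entropy gives

$$\operatorname{KL}(P\,\|\,Q)=I(\mathbf X;\mathcal H_t)+2\sum_je_j(t)-\operatorname{Ent}(\mathbf c\mid\mathbf X,\mathcal H_t).$$

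The last entropy is at least the sum, over the $2m$ labels, of the entropy of that label given $\mathbf X$, $\mathcal H_t$ and the other labels. Swapping an entry of row $j$ with entry $(j,k)$ shows that its term is at least $e_j(t+1)$. So the last two terms contribute at most $2m\log q/t_0$.

At least $k/4$ disjoint pairs of columns lie beyond column $2t$. Their $X$-values are independent of each other and of the $X$-values in $\mathcal H_t$. Their mutual informations with $\mathcal H_t$ are equal, and sum to at most the entropy of the discrete part of $\mathcal H_t$. Hence

$$I(\mathbf X;\mathcal H_t)\le 4(\log|\mathcal G|+2mt_0\log q)/k .$$

Pinsker's inequality completes the proof. $\square$

*Proof of Theorem 3.1.* Constants $C_{\mathcal F}$ depend only on the model. It suffices to reach accuracy $C\epsilon$. Take $m$ from Theorem 3.3, let $\eta=\epsilon/m$, and let $k\ge1/\eta$.

*1. Rounding.* Fix $g\in\mathcal C_W$ and a block $j$. Each $a\in[k]$ defines two sets: the values of the remaining arguments for which $g(s,t)=1$ when $s_j=a$, and those for which $g(s,t)=1$ when $t_j=a$. These sets depend on $a$ only through $z_j(a)\in\mathbb R^r$. By the bound on sign patterns, both families have VC dimension at most $C_{\mathcal F}$. So $[k]$ splits into at most $q=\lceil(2/\eta)^{C_{\mathcal F}}\rceil$ cells within which both sets vary by at most $\eta$ in uniform measure. By subdividing and enlarging the constant, we may assume that each cell has at most $\eta k$ elements.

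Choose a uniform representative of each cell, and let $g'$ evaluate $g$ at the representatives. For uniform $(s,t)$, the probability that $s_j$ and $t_j$ share a cell for some $j$ is at most $m\eta$. Outside that event, passing to representatives is the same as redrawing the $2m$ arguments independently within their cells. Each such redrawing preserves the uniform law and changes $g$ with probability at most $\eta$. For some choice of representatives, then, $g'$ and $g$ differ on at most a fraction $3\epsilon$ of pairs.

*2. Lower bound on $d_W$.* We have $g'=\Gamma\circ c$, where $\Gamma$ lies in the class $\mathcal G$ that $\mathcal F$ generates on $[q]^m$. A member of $\mathcal G$ is determined by the signs of $C_{\mathcal F}q^{2m}$ polynomials in $rmq+C_{\mathcal F}$ variables. Thus $\log|\mathcal G|\le C_{\mathcal F}m^2q\log q$. Every relation $\Gamma\circ c$ on $X$ with $\Gamma\in\mathcal G$ belongs to $\mathcal C_\pi$.

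Apply Lemma 5 to the rounding of a best-fitting $g$, and then apply Theorem 3.3. For $k$ polynomial in $1/\epsilon$, we get $\mathbb Ed_W\ge d(f,\mathcal C)-C\epsilon$.

*3. Upper bound on $d_W$.* Fix $g_0\in\mathcal C$ with error at most $d(f,\mathcal C)+\epsilon$. Its restriction to $W$ lies in $\mathcal C_W$. By (4), $\mathbb E(d_W-d(f,\mathcal C))_+\le C\epsilon$ when $k\ge m/\epsilon^2$. Together with Step 2, this gives

$$\mathbb E\,|d_W-d(f,\mathcal C)|\le C\epsilon.\tag{5}$$

*4. The questions.* As in Step 2, $\log|\mathcal C_W|\le C_{\mathcal F}m^2k\log k$. Given $W$, the mistakes of each $g\in\mathcal C_W$ are independent with mean $\operatorname{err}_W(f,g)$. Hoeffding's inequality and a union bound give $\mathbb E|\hat d-d_W|\le\epsilon$ for $N\ge C_{\mathcal F}m^2k\log k/\epsilon^2$. $\square$

*Proof of Theorem 3.2.* Members of $\mathcal C$ are never rejected. Let $f$ be deterministic with $d(f,\mathcal C)\ge\epsilon$. Take $m$ from Theorem 3.3 at accuracy $\epsilon/4$. With probability at least $1/2$, $d(f,\mathcal C_\pi)\ge\epsilon/2$. Fix such a $\pi$.

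We first show that $d_W\ge\epsilon/4$ with probability tending to one as $k\to\infty$. Let $\eta=\epsilon/20$. Approximate $f$ within $\eta$ in $L^1$ by a $[0,1]$-valued $f'$ that depends only on the cells of finite partitions of the spaces $X_{B_j}$. With probability tending to one, $|f-f'|$ averages at most $2\eta$ on $W$, by (4), and the cell frequencies in each block are within $\eta/m$ of their probabilities in total variation.

In that case atomlessness gives uniformly distributed maps $c_j:X_{B_j}\to[k]$ such that $x_{B_j}$ and $X_{j,c_j(x_{B_j})}$ share a cell with probability at least $1-\eta/m$. For every $g\in\mathcal C_W$, we have $g\circ c\in\mathcal C_\pi$ and $\operatorname{err}(f,g\circ c)\le\operatorname{err}_W(f,g)+5\eta$. This proves the claim.

Now color each $2m$-tuple $(s,t)$ of distinct elements of $[k]$ by $f(x^s,x^t)$. Say that a coloring has property $\mathcal P$ if it agrees on these tuples with a relation that $\mathcal F$ generates on $[k]^m$. This property is preserved by relabeling and restriction. Tuples with a repeated element form a vanishing fraction. So for large $k$, with probability at least $1/2$, the coloring is at distance more than $\epsilon/5$ from $\mathcal P$.

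Take $k_0$ and $\delta_0$ from the removal theorem. They depend only on $\mathcal F$, $m$ and $\epsilon$. A random $k_0$-element subset of the bundles generates a small world of size $k_0$, so such a world has $d_W>0$ with probability at least $\delta_0/2$. The same is then true of every larger world.

Use the largest $k_0$ and the smallest $\delta_0$ over the possible numbers of nonempty blocks. Choose $N$ so that every pair is asked with probability at least $1/2$. One run then rejects with probability at least $\delta_0/8$, and repetition finishes the proof. $\square$

## 4 Applications

### 4.1 Additive Separability

A preference is *additively separable* if it is represented by $\sum_iu_i(x_i)$. This is the model with $r=1$ and $G(u,u')=\mathbf 1[u\ge u']$. When the coordinates are states, it is state-dependent expected utility.

**Corollary 1.** *Under any atomless product distribution, additive separability has an $(\epsilon,\delta)$-PAC test that uses at most $(2/\epsilon)^C\lceil\log_2(1/\delta)\rceil$ comparisons. Its verdict is computed from the answers in time polynomial in that number.*

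*Proof.* Apply Theorem 3.1. The condition $\hat d=0$ is feasibility of a linear program in the $mk$ unknowns $z_j(a)$. The sum $\sum_j(z_j(s_j)-z_j(t_j))$ must be at least $0$ after a yes and at most $-1$ after a no. $\square$

The result also has an axiomatic form. A weak order satisfies *cancellation up to order $K$* if there are no comparisons $x^1\succeq y^1,\dots,x^J\succeq y^J$, with $J\le K$ and at least one strict, such that $(y_i^1,\dots,y_i^J)$ is a permutation of $(x_i^1,\dots,x_i^J)$ for every $i$.

**Corollary 2.** *For every $\epsilon$ there is $K\le\exp((2/\epsilon)^C)$ with the following property. Let $\succeq$ be a weak order on any finite product of finite sets that satisfies cancellation up to order $K$. For every product distribution, some additively separable preference has error at most $\epsilon$ with respect to $\succeq$.*

*Proof.* Attach to each good an independent uniform seed that the DM ignores, so that the distribution becomes atomless. Take $m,k$ from Theorem 3.1 at accuracy $\eta=\epsilon^2/64$, and let $K=(mk+2)!$.

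Suppose the ranking of some small world is not additive. By Farkas' lemma, a nonnegative combination of its weak comparisons cancels and puts total weight one on strict comparisons. This is a system of $mk+1$ equations with coefficients in $\{0,\pm1\}$. A basic solution and Cramer's rule give integer weights with sum at most $K$, which violates cancellation. Hence $\hat d=0$ always. By Theorem 3.1, some seeded additive utility $U(x,\omega)$ has error at most $2\eta$.

It remains to remove the seeds. Let $e(x,\omega)$ be the probability, over $(w,\omega')$, that the sign of $U(x,\omega)-U(w,\omega')$ misreports whether $x\succ w$, $x\sim w$ or $x\prec w$. Its mean is at most $4\eta$. Fix $\omega$ such that $e(x)=e(x,\omega)$ has mean at most $4\eta$.

Suppose the closed preference interval between $x$ and $y$ has probability greater than $e(x)+e(y)$. Then some $(w,\omega')$, with $w$ in that interval, is compared correctly with both. It follows that $U(\cdot,\omega)$ ranks $x$ and $y$ correctly. For any $\tau>0$, the chance that the interval has probability at most $\tau$ is at most $2\tau$. Also $\mathbb P[e(x)+e(y)\ge\tau]\le8\eta/\tau$. Taking $\tau=2\sqrt\eta$ bounds the error by $8\sqrt\eta=\epsilon$. $\square$

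### 4.2 Weak Separability

Fix groups of goods $B_1,\dots,B_m$. A preference is *weakly separable* if it is represented by $u(v_1(x_{B_1}),\dots,v_m(x_{B_m}))$ with $u$ nondecreasing. Run the procedure with these groups in place of Step 1, and let $\mathcal C_W$ be the weakly separable relations on $[k]^m$.

**Proposition 1.** *The conclusion of Theorem 3.1 holds for weak separability in given groups, with $A$ depending only on the number of groups. For a fixed number of groups, there is an $(\epsilon,\delta)$-PAC test whose number of comparisons, and whose computation from the answers, are polynomial in $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Let $q=\lceil m/\epsilon\rceil$, and let $k$ be a multiple of $2q$. Given $g\in\mathcal C_W$, sort $[k]$ by $v_j$ and cut it into $q$ equal cells. Since $g$ is monotone in each argument, redrawing one argument within its cell changes $g$ with probability at most $1/q$. This replaces the VC argument in Step 1 of the proof of Theorem 3.1. The other steps apply with $\log|\mathcal G|\le q^{2m}$ and $\log|\mathcal C_W|\le k^{2m}$, and Theorem 3.3 is not needed.

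For the test, ask all $k^{2m}$ questions and use (5). We have $d_W=0$ exactly when the answers form a weak order and, for any two values of a group, one is weakly better than the other in every context. In that case this dominance order defines $v_j$. Both conditions can be checked in polynomial time. $\square$

This does not conflict with the NP-hardness result of Echenique (2014), which concerns arbitrary demand data.

### 4.3 Characteristics and Ambiguity

Let $\mathcal F$ contain $\mathbf 1[F(u)\ge F(u')]$ for every Borel quasiconcave $F$ on $\mathbb R^r$. This is the characteristics model of Lancaster (1966), with unobserved characteristics and a possibly nonlinear technology for each good. Theorem 3.2 tests the hypothesis that $r$ characteristics suffice, with a sample size that depends only on $(r,\epsilon,\delta)$.

Taking $F(u)=\min_a u_a$ gives the minimum of $r$ additive utilities. This class contains maxmin expected utility with $r$ priors. Taking $G(u,u')=\mathbf 1[u_a\ge u'_a\text{ for all }a]$ gives the incomplete preference defined by unanimity among $r$ additive utilities. Both models are semialgebraic, so Theorem 3.1 applies for each fixed $r$.

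### 4.4 Choice under Risk

Let the coordinates be states with fixed probabilities. Under the betweenness preferences of Dekel (1986) and Chew (1989), every upper contour set has the form $\{x:\sum_iu_i(x_i)\ge0\}$, with functions $u_i$ that depend on the set. For a deterministic DM, let $b(y)$ be the infimum of the $\mu$-measure of the symmetric difference between $\{x:x\succeq y\}$ and a set of this form.

**Proposition 2.** *Under any atomless product distribution, $\mathbb Eb(y)$ can be estimated with expected absolute error at most $\epsilon$ from $(2/\epsilon)^C$ comparisons. The estimate is always zero for a betweenness preference.*

*Proof.* For fixed $y$, apply Theorem 3.1 at accuracy $\epsilon/2$ to the rule $G(u,u')=\mathbf 1[u\ge0]$ and the DM $(x,x')\mapsto f(x,y)$. Her distance from the model is $b(y)$. Average the estimates over $\lceil\epsilon^{-2}\rceil$ independent draws of $y$. $\square$

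This measures whether each contour set has the betweenness form. It does not guarantee that the approximating sets are nested or state independent.

## 5 Extensions and Other Properties

### 5.1 Measurement Error

Theorem 3.1 already allows random answers. Suppose that each answer of a deterministic DM $f_0$ is reversed with probability $\eta<1/2$. The observed DM $f$ satisfies

$$d(f,\mathcal C)=\eta+(1-2\eta)\,d(f_0,\mathcal C).$$

If $\eta$ is known, running the procedure at accuracy $(1-2\eta)\epsilon$ estimates $d(f_0,\mathcal C)$ to within $\epsilon$.

### 5.2 The Role of the Design

Corollary 1 cannot be obtained by learning the preference, nor from independently drawn comparisons.

**Proposition 3.** *Let $\mu$ be uniform on $[0,1]^2$, and fix $N$.*

1. *Any procedure that asks $N$ questions, even adaptively, and outputs a relation has worst-case expected error at least $1/2$ over additively separable preferences.*
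2. *For any test based on $N$ independent pairs from $\mu\otimes\mu$, the worst-case power against preferences at distance at least $1/32$ from additive separability is at most the size of the test.*

*Proof.* Split $[0,1]$ into $q\ge2$ equal intervals. Let $u$ assign them the values $1,\dots,q$ in uniformly random order.

1. Take the utility $u(x_1)$. The questions touch at most $2N$ intervals, and the others remain exchangeable given the answers. The expected error is at least $\frac12(1-(4N+1)/q)$. Let $q\to\infty$.

2. Let $\sigma(x_2)$ be $-1$ on one half of $[0,1]$ and $1$ on the other. Compare

$$U_0=u(x_1)+2q\,\sigma(x_2),\qquad U_1=\sigma(x_2)\,(u(x_1)+2q).$$

With probability $1-O(N^2/q)$, all first coordinates in the sample lie in distinct intervals. Under both utilities, each answer is then decided by $\sigma$ if the two signs differ, and is an independent fair coin otherwise. So the total variation distance between the two laws of the data tends to zero.

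The utility $U_0$ is additive. To bound the distance of $U_1$, take any additive utility $z_1+z_2$. With probability at least $1/4$, $x_1$ and $y_1$ lie in different intervals and $z_1(x_1)\ge z_1(y_1)$. For such a pair, $U_1$ strictly prefers $y$ whenever $x_2$ and $y_2$ both lie in the appropriate half, an event of probability $1/4$. Given that event, $z_2(x_2)\ge z_2(y_2)$ with probability at least $1/2$. The error is thus at least $1/32$. $\square$

## 6 Conclusion

A decision maker can be tested without being learned. Under an atomless product distribution, every convex index model has an RP test with guaranteed power whose sample size does not depend on the number of goods or on any regularity of her behavior. For semialgebraic models, her fit in one random small world estimates her fit in the whole consumption space, at a cost polynomial in the accuracy. The best exponent for additive separability remains open, as do the extensions to correlated goods and to choices from budget sets.

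## Appendix

### Convex Sets on a Cube

**Lemma 6.** *Let $K\subseteq\mathbb R^r$ be convex and $L\ge2$. Let $S=\sum_{t\le L}\sigma_t\Delta_t$, with fixed vectors $\Delta_t$ and independent uniform signs $\sigma_t$. Call $t$ pivotal if flipping $\sigma_t$ changes $\mathbf 1_K(S)$.*

*(a) The expected number of pivotal indices is at most $CL\lambda(L)$.*

*(b) Suppose that, for every linear functional $\alpha$, at least $d_0$ indices satisfy $|\alpha(\Delta_t)|\ge|\alpha(v)|$. Then $\mathbb P[\mathbf 1_K(S)\ne\mathbf 1_K(S+v)]\le CL\lambda(L)/d_0$.*

*Proof.* (a) Replace $K$ by the convex hull of the values of $S$ that it contains. Its complement is a union of open halfspaces $\{\alpha>c\}$. Group these by the signs of $\alpha(\Delta_1),\dots,\alpha(\Delta_L)$. There are at most $(CL)^r$ groups, and the union of each group is a unate set of sign vectors. Apply Kane's bound.

(b) For each $\alpha$ with $\alpha(v)=1$, let $\tau_t$ be the sign of $\alpha(\Delta_t)$ if $|\alpha(\Delta_t)|\ge1$, and zero otherwise. There are at most $(CL)^r$ such vectors $\tau$, each with at least $d_0$ nonzero entries. Hoeffding's inequality gives $\mathbb E\max_\tau|\tau\cdot\sigma|\le CL\lambda(L)$.

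Suppose $S\in K$ and $S+v\notin K$. Then $v$ lies outside the convex hull of $0$ and the vectors $-2\sigma_t\Delta_t$ with $t$ not pivotal. So some $\alpha$ has $\alpha(v)=1$ and is less than $1$ on that hull. For the corresponding $\tau$, every $t$ with $\sigma_t=-\tau_t$ is pivotal. Hence

$$d_0\le2\,\#\{\text{pivotal indices}\}+\max_\tau|\tau\cdot\sigma|.$$

Part (a) and Markov's inequality bound the probability of this event. For the opposite event, use $K-v$ and $-v$. $\square$

*Proof of Lemma 2.* Assign each summand $j$ an independent uniform group $t(j)\in[L]$, and draw two independent copies $Z_j^+,Z_j^-$ of it. Put

$$\Delta_t=\tfrac12\sum_{t(j)=t}(Z_j^+-Z_j^-).\tag{6}$$

Realize $Z$ as $\sum_jZ_j^{\sigma_{t(j)}}$. Given the groups and the copies, this is a constant plus $\sum_t\sigma_t\Delta_t$. Flipping a uniformly chosen sign produces $\hat Z$. Apply Lemma 6(a). $\square$

### Proof of Lemma 3

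Let $Z(x)=\sum_jZ_j(x_{B_j})$ be the index of $g$. Put $M=4r$, $M'=\lceil r^2/\epsilon\rceil$ and $L=M+2d_0M'$. Choose the integer $d_0\le(2r/\epsilon)^C$ so that $(M+M')\lambda(L)\le\epsilon$. Draw groups and vectors $\Delta_t$ as in (6), independently of $(x,y)$. The $\Delta_t$ are exchangeable.

*1. The scale.* For $J\subseteq[L]$, let $\mathcal B_J$ be the convex hull of $\{\pm\Delta_t:t\in J\}$. In any finite family of vectors, choose a basis of their span with maximal volume. By Cramer's rule, all other vectors have coefficients in $[-1,1]$ in that basis. Exchangeability therefore gives

$$\mathbb P[\Delta_t\notin r\mathcal B_J]\le\frac r{|J|+1}\qquad(t\notin J).$$

Let $\mathcal B=\mathcal B_{[M]}$, and let $V$ be its span. By John's theorem, $V$ has a Euclidean norm with

$$\{|v|\le\sqrt r/\epsilon\}\subseteq\mathcal B/r\subseteq\{|v|\le r/\epsilon\}.$$

A standard Gaussian vector on $V$ lies in $\mathcal B/r$ with probability at least $1-\epsilon$.

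Split the indices above $M$ into $2d_0$ sets $J$ of size $M'$. Each satisfies $\mathcal B/r\subseteq\mathcal B_J$, except with probability at most $Mr/M'\le4\epsilon$. With probability at least $1-8\epsilon$, at least $d_0$ of them do. In that case every $v\in\mathcal B/r$ satisfies the hypothesis of Lemma 6(b) for $(\Delta_t)_{t>M}$.

*2. The error.* Let $R=\{j:t(j)\le M\}$ and $\mathcal D=(R,\Delta_1,\dots,\Delta_M)$. Obtain $\hat x$ and $\hat y$ from $x$ and $y$ by independently redrawing the blocks in $R$. Given $\mathcal D$, let $\gamma,\gamma'$ be independent standard Gaussian vectors on $V$. We claim that

$$\mathbb P\big[G(Z(x),Z(y))\ne G(Z(\hat x)+\gamma,\,Z(\hat y)+\gamma')\big]\le C\epsilon.$$

First redraw the $M$ groups one at a time, in $x$ and then in $y$. Before each step, the two current bundles have law $\mu\otimes\mu$ and are independent of the groups. By Lemma 2, the total cost is at most $CM\lambda(L)$.

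Next add $\gamma$. Given $\mathcal D$, we may realize $Z(\hat x)$ using fresh copies for $j\in R$ and $Z_j^{\sigma_{t(j)}}$ for $j\notin R$. Condition on everything except the signs, including the second argument of $G$. By Step 1 and Lemma 6(b), the cost is at most $9\epsilon+CL\lambda(L)/d_0\le C\epsilon$. The same argument applies to $\gamma'$, which proves the claim.

We also have $\mathbb P[\Delta_{M+1}\notin r\mathcal B]<1/4$. By Markov's inequality, we can fix a value of $\mathcal D$ for which the conditional error is at most $C\epsilon$ and $\mathbb P[\Delta_{M+1}\in r\mathcal B\mid\mathcal D]\ge1/2$.

*3. The variability.* Given $\mathcal D$, we have $2\Delta_{M+1}=\sum_{j\notin R}b_jY_j$. Here $Y_j=Z_j^+-Z_j^-$, and the $b_j$ are independent Bernoulli variables with mean $1/(L-M)$.

Extend an orthonormal basis of $V$ to a basis of $\mathbb R^r$. With probability at least $1/2$, the coordinates of this sum along $V$ are at most $2r^3/\epsilon$ in absolute value and its other coordinates vanish. Apply Esseen's inequality to coordinate $a$. Two independent copies of $b_j$ differ with probability at least $1/L$, so

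$$\sum_{j\notin R}\mathbb E\min\{1,(Y_j^a)^2/\tau^2\}\le CL .$$

This holds with $\tau=2r^3/\epsilon$ for the coordinates along $V$, and with every $\tau>0$ for the others. Let $\tau\to0$ in the second case, and sum over $a$. We obtain $\sum_{j\notin R}\mathbb E\min\{1,|Y_j|^2\}\le(2r/\epsilon)^C$.

For $j\notin R$, choose a value $c_j$ of $Z_j^-$ such that $\mathbb E\min\{1,|Z_j-c_j|^2\}\le\mathbb E\min\{1,|Y_j|^2\}$, and set $z_j=Z_j-c_j$. For $j\in R$, set $z_j=0$. Let $\xi$ be the sum of $\gamma$, the $c_j$, and fresh copies of the $Z_j$ with $j\in R$. Then $z(x)+\xi=Z(\hat x)+\gamma$, so both inequalities of the lemma hold. Finally, $\Psi$ is smooth because in each argument it is the convolution of a bounded function with a standard Gaussian on $V$. $\square$

### Proof of Lemma 4

Here $x$ denotes the coordinates of the block. We may assume $\psi(0)=0$.

*1. Rare values.* Let $\phi=\min\{1,|z|^2\}$, and define

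$$E_i=\{x_i:\mathbb E[\phi\mid x_i]>\theta^4\},\qquad\nu=\sum_i\mathbf 1_{E_i}(x_i),\qquad p=\mathbb E\nu .$$

Since $\operatorname{Var}\phi\le\kappa$ and $\operatorname{Var}\nu\le p$, we have $\theta^4p\le\mathbb E[\phi\nu]\le\kappa p+\sqrt{\kappa p}$. As $\kappa\le\theta^{18}$, it follows that

$$p\le4\theta^{-8}\kappa\le4\theta\sqrt\kappa .$$

*2. Small effects.* Put

$$z^\circ=z\,\mathbf 1[\nu=0],\qquad\phi^\circ=\phi\,\mathbf 1[\nu=0],\qquad w=z^\circ\,\mathbf 1[|z^\circ|\le1].$$

Then $w$ takes values in $V$ and $|w|^2\le\phi^\circ$. Moreover, $\mathbb E[\phi^\circ\mid x_i]\le\theta^4$ for every $x_i$. Let $\ell=P_1w=\sum_i\ell_i(x_i)$. Its summands are independent and centered, with $|\ell_i|\le2\theta^2$. Thus

$$\mathbb E|\ell|^2\le\kappa,\qquad\mathbb E|\ell|^4\le3\kappa^2+4\theta^4\kappa\le C\theta^4\kappa .$$

Hölder's inequality gives $\mathbb E[\phi^\circ|\ell|]\le\kappa^{3/4}(\mathbb E|\ell|^4)^{1/4}\le C\theta\kappa$.

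Similarly, suppose $|\chi|\le\phi^\circ$. The summands of $P_1\chi$ are bounded by $2\theta^4$, so $\mathbb E(P_1\chi)^4\le C\theta^8\kappa$. Hence

$$\|P_1\chi\|^2=\mathbb E[\chi\,P_1\chi]\le C\theta^2\kappa.\tag{7}$$

*3. The index.* Let $x'$ and $x^{(i)}$, for $i$ in the block, be independent copies of $x$. Define $\tilde z=Y+J$, where

$$Y=z^\circ(x')-\ell(x')+\ell(x),\qquad J=\sum_i\mathbf 1_{E_i}(x_i)\,z\big(x_i,x^{(i)}_{-i}\big).$$

This is a seeded additive index: $x^{(i)}$ belongs to the seed of good $i$, and $x'$ to the seed of any one good. We have $D=D_1+D_2+D_3$, with

$$D_1=\psi(z^\circ)-\mathbb E_\omega\psi(Y),\qquad D_2=\mathbf 1[\nu\ge1]\,\psi(z)-\mathbb E_\omega\psi(J),$$

$$D_3=\mathbb E_\omega[\psi(Y)+\psi(J)-\psi(Y+J)].$$

We check (1) for each term.

*4. The term $D_1$.* Let $a$ and $Q$ be the gradient and Hessian of $\psi$ at $0$, along $V$. Smoothness gives

$$\psi(z^\circ)=a\cdot w+O(\phi^\circ),\qquad\nabla\psi(z^\circ)=a+Qw+O(\phi^\circ),\qquad\nabla^2\psi(z^\circ)=Q+O(\sqrt{\phi^\circ}).$$

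Expand $\psi(Y)$ around $z^\circ(x')$ in the increment $\ell(x)-\ell(x')$, and take expectations. The first-order term is

$$-\mathbb E[\nabla\psi(z^\circ)\cdot\ell]=-\mathbb E[Qw\cdot\ell]+O(\theta\kappa)=-\mathbb E[Q\ell\cdot\ell]+O(\theta\kappa),$$

because $\ell=P_1w$. The second-order term is $\mathbb E[Q\ell\cdot\ell]$ plus an error. That error and the third-order remainder are at most $C(\kappa\,\mathbb E|\ell|^4)^{1/2}\le C\theta^2\kappa$. The main terms cancel, so $|\mathbb ED_1|\le C\theta\kappa$.

Now expand around $Y_0=z^\circ(x')-\ell(x')$ instead. Since $\mathbb E\min\{1,|Y_0|\}\le2\sqrt\kappa$, both $\mathbb E\psi(Y_0)$ and $\mathbb E\nabla\psi(Y_0)-a$ are $O(\sqrt\kappa)$. Hence

$$D_1=a\cdot(w-\ell)-\mathbb E\psi(Y_0)+O(\phi^\circ)+O\big(\sqrt\kappa\,|\ell|+|\ell|^2\big).$$

This gives $\|D_1\|\le C\sqrt\kappa$. The projection $P_1$ removes the first two terms. Inequality (7) controls the third, and the last has norm at most $C\theta^2\sqrt\kappa$. So $\|P_1D_1\|\le C\theta\sqrt\kappa$.

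*5. The term $D_2$.* Since $|D_2|\le C\,\mathbf 1[\nu\ge1]$, we have $\|D_2\|\le C\sqrt p\le C\theta^{-4}\sqrt\kappa$. Let

$$D_2'=\sum_i\mathbf 1_{E_i}(x_i)\big(\psi(z)-\mathbb E[\psi(z)\mid x_i]\big).$$

Then $D_2=D_2'$ when $\nu\le1$, and $|D_2-D_2'|\le C\nu$ otherwise. Because $\mathbb E[\nu(\nu-1)]\le p^2$, the first two absolute moments of $D_2-D_2'$ are at most $Cp^2\le C\theta^2\kappa$.

The function $D_2'$ has mean zero. Let $\chi=\sum_i\chi_i(x_i)$ have centered summands and norm one. The $i$th summand of $D_2'$ is orthogonal to $\chi_i$. Its inner product with $\chi-\chi_i$ is at most $C\mu_i(E_i)$ in absolute value, since $\chi-\chi_i$ is independent of $x_i$. Thus $\|P_1D_2'\|\le Cp\le C\theta\sqrt\kappa$, and $D_2$ satisfies (1).

*6. The term $D_3$.* The integrand vanishes when $\nu=0$, and is at most $C\min\{1,|Y|\}$ in absolute value otherwise. Therefore

$$|D_3|\le C\,\mathbf 1[\nu\ge1]\,(\sqrt\kappa+|\ell|).$$

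For $x_i\in E_i$ we have $\ell_i=-\mathbb Ew$, so $\mathbb E[|\ell|^2\mid x_i]\le2\kappa$. It follows that $\|D_3\|^2\le Cp\kappa\le C\theta^2\kappa$. Finally, $\mathbb E|D_3|\le\sqrt p\,\|D_3\|\le Cp\sqrt\kappa\le C\theta\kappa$. $\square$
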